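# Sharp Local Rates for Learning Reserve Prices from Censored Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller must choose the reserve of a second-price auction from $N$ bids censored at an earlier reserve. Marla, Xu and Zhou showed that, for values with a monotone hazard rate (MHR) and a density that is twice continuously differentiable at the censoring boundary, a plug-in rule comes within $O(N^{-2/5})$ of the population minimax regret $\Delta$. We sharpen this bound to
$$O\big(\sqrt{\Delta/N}+\sigma N^{-2/5}+N^{-4/5}\big),$$
where $\sigma=O(\sqrt\Delta)$ measures how strongly the minimax reserve responds to the boundary hazard. The resulting rate is locally minimax at every nonidentifiable instance.

The coefficient $\sigma$ vanishes on an explicit unbounded region, where the censored fraction alone determines the minimax reserve. Inside this region the rate $N^{-1/2}$ is attainable with no smoothness assumption. Around every other nonidentifiable instance, MHR alone permits no uniform rate. We also show that a narrower estimation window lowers expected regret to $\Delta+O(N^{-2/3})$ under every compatible distribution, including the true one, and that the exponent $2/3$ is optimal. The results extend to every order of Hölder smoothness.

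***Keywords:*** reserve prices, censored data, minimax regret, partial identification, monotone hazard rate, local minimax rates

## 1 Introduction

An auction log shows how many bidders stayed below the reserve, but not how far below they were. A seller who considers a lower reserve must therefore guard against many value distributions at once. A monotone hazard rate limits the possibilities, because the hazard just above the old reserve caps the hazard below it.

That cap is costly to learn. It is a density at the edge of the data, and only a vanishing share of the bids is informative about it. The share of bidders who did not bid is much easier to estimate. It matters, then, how much the seller's decision depends on the cap.

### 1.1 The cost of the boundary hazard

Marla, Xu and Zhou [MXZ26] formulated this problem. They showed that the minimax reserve $r^\dagger$ and its regret $\Delta$ are functions of the censored fraction and the boundary hazard. Their main learning theorem (Theorem 5.5) bounds the expected worst-case regret of a plug-in rule by $\Delta+O(N^{-2/5})$ when the density is $C^2$ at the boundary. They deduce the same bound for expected regret under the true distribution (Proposition 5.7).

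Their matching lower bound (Proposition 5.6) is built around one instance, obtained from an existence argument. They list the smoothness requirement among the limitations left for future work. We ask:

> *At which instances is the rate $N^{-2/5}$ unavoidable? Where can smoothness be dropped? Does the seller's expected revenue converge this slowly too?*

### 1.2 Main results

Let $\lambda$ be the old reserve, $1-e^{-A}$ the censored fraction, and $h_0$ the boundary hazard. Then $h=\lambda h_0$ is the elasticity of demand at $\lambda$. Like Theorem 5.5 of [MXZ26], our results concern the case $h\ge1$. This summary assumes $C^2$ smoothness wherever smoothness is used.

**Minimax pricing.** The worst loss from pricing too high and the worst loss from pricing too low are each the maximum of a single-peaked function of one variable (Theorem 3.1). This reveals a *plateau*: a region of nonidentifiable instances on which $r^\dagger$ does not depend on $h$. We determine it exactly (Theorem 3.2). With $n$ bidders it contains every instance with $A\le(n-1)/(n+1)$ and $h\ge3$.

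**Learning from finite data.** One plug-in rule attains the bound in the abstract (Theorem 4.2). Its rate is $N^{-2/5}$ at almost every nonidentifiable instance off the plateau, $N^{-1/2}$ on the plateau, and $N^{-4/5}$ where $\Delta=0$. At every nonidentifiable instance, no rule has a better local rate (Corollary 4.5).

**Learning without smoothness.** Under MHR alone, uniform learning near a nonidentifiable instance is possible if and only if the instance is interior to the plateau. The optimal rate is then $N^{-1/2}$ (Theorems 4.3 and 4.4).

**Expected revenue.** With a narrower window, expected regret is at most $\Delta+O(N^{-2/3})$ under every compatible distribution. Inside the plateau, $\Delta+O(N^{-1})$ is attainable. Both exponents are sharp on an open set of instances, where we also show that randomizing the reserve cannot reduce regret below $\Delta$.

### 1.3 Related work

We take the model, the regret criterion and the equalizer characterization of $r^\dagger$ from [MXZ26]. Our comparison of hidden distributions refines their two-level replacement argument, and our lower bounds use their device of perturbing the hazard at the boundary. Their upper bound rests on Lipschitz stability of the worst-case regret. We replace that step by a second-order inequality.

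Near the fully identified case $A=h$, their Proposition 5.8 gives $O((h-A)^2+N^{-1})$ for a separate rule designed for that case. Our $N^{-4/5}$ bound holds for the same rule that we use everywhere else. They also prove that randomization can at most halve $\Delta$, and they find almost no gain from it in three numerical examples.

The minimax approach to offline censored data goes back to Bu, Simchi-Levi and Wang [BSW23] and Hssaine and Sinclair [HS24]. Kumar and Mouchtaki [KM26] give an exact finite-sample analysis of newsvendor policies.

For a single buyer and one known sale probability, Allouah, Bahamou and Besbes [ABB23] reduce the worst case over MHR distributions to a one-parameter family of translated or truncated exponentials. Our two families are analogous to theirs. The objective here is additive regret in an auction, and the hazard is capped.

Christensen, Moon and Schorfheide [CMS22] and Yata [Yat21] study decisions with estimated identified sets. Yata finds that minimax regret gives more weight to bias than mean squared error does, and our narrower window reflects a similar effect. Undersmoothing a plug-in estimate is a classical idea [GM92]. Our $N^{-2/3}$ lower bound uses the change-of-measure technique behind bias–variance lower bounds [BL96, DS23]. The failure of uniform learning without smoothness is an instance of one-sided inference [Don88].

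### 1.4 Organization and notation

Section 2 sets up the model. Section 3 treats the population problem, Section 4 gives the learning bounds, and Section 5 concludes. The proofs are in Appendices A and B.

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, and $|\cdot|$ is the Euclidean norm. The subscripts $r,A,h,b,s$ on a function denote partial derivatives. Positive constants $c,C$ may change between lines and never depend on $N$.

## 2 Model and Objective

### 2.1 Auction and censored records

One item is sold by second-price auction to $n\ge2$ bidders, whose values are independent draws from an absolutely continuous MHR distribution $G$. The seller has $N\ge 2$ independent records. Each shows a draw from $G$ if it is at least $\lambda$, and "no bid" otherwise. We choose units so that $\lambda=1$. In other units, reserves and regrets are multiplied by $\lambda$.

The *boundary pair* is $\theta=\theta(G)=(A,h)$, where $A=-\log(1-G(1))>0$ and $h<\infty$ is the right hazard at $1$. MHR forces $A\le h$, and we assume $h\ge1$.

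A *compatible* distribution is an MHR distribution equal to $G$ on $[1,\infty)$. It has the form $F=1-e^{-H}$ on $[0,1]$, where the *body* $H$ is any convex nondecreasing function with $H(0)=0$, $H(1)=A$ and slope at most $h$. Since $h\ge1$, its revenue is nonincreasing above $1$. Capping a reserve at $1$ therefore never hurts, and we take all reserves in $[0,1]$.

Put
$$k(z)=n(1-e^{-z})^{n-1}e^{-z}\quad(z>0),\qquad k(z)=0\quad(z\le0),\qquad p(z)=(1-z)k(z).$$
By [MXZ26, Sections 3.1 and 4.1], expected revenue $R_H$ is absolutely continuous and satisfies
$$R_H'(x)=k(H(x))\,\big(1-xH'(x)\big)\quad\text{a.e.},\tag{2.1}$$
$$R_H(s)-R_H(r)=s[1-F(s)^n]-r[1-F(r)^n]+\int_s^r\psi(F(x))\,dx.\tag{2.2}$$
Here $\psi(y)=1-ny^{n-1}+(n-1)y^n$, which decreases on $[0,1]$.

### 2.2 Minimax regret

Define
$$\mathrm{Reg}_H(r)=\max_{s}R_H(s)-R_H(r),\qquad W(r)=\sup_H\mathrm{Reg}_H(r),\qquad \Delta=\min_rW(r).$$
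Then $W=\max\{L,U\}$, where $L$ and $U$ are defined like $W$ with the comparison restricted to $s\le r$ and to $s\ge r$, respectively. All these quantities depend on $G$ only through $\theta$. Write
$$d=h-A,\qquad \rho=h-\max\{1,A\}\in[0,d],\qquad u=\frac{1+\rho}h=\min\Big\{1,\frac{1+d}h\Big\}.$$

We use the following facts [MXZ26, Theorems 3.6 and 4.3, Proposition 4.4].

- On the *frontier* $\rho=0$, the reserve $r^\dagger=1/h$ is optimal for every body, so $\Delta=0$.
- On the *nonidentifiable set* $\mathcal D=\{A>0,\ \rho>0\}$, the functions $L$ and $U$ are continuous in $r$, with $L$ nondecreasing and $U$ nonincreasing. They cross at exactly one point $r^\dagger\in(1/h,u)$. This point minimizes $W$, and $\Delta>0$.

### 2.3 Two measures of learning

For a reserve $\hat r$ computed from the records, let
$$\mathcal E_G(\hat r)=\mathbb E_G\Big[\sup_H\mathrm{Reg}_H(\hat r)\Big]-\Delta,\qquad
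\bar{\mathcal E}_G(\hat r)=\sup_H\mathbb E_G\big[\mathrm{Reg}_H(\hat r)\big]-\Delta .$$
The first is the criterion of [MXZ26]. In the second, the hidden distribution cannot react to the sample. All compatible distributions generate records with the same law. Hence $\Delta+\bar{\mathcal E}_G$ bounds the expected revenue loss under each of them, and in particular under $G$.

Uniform statements refer to the convex set
$$\Theta_M=\{(A,h):1/M\le A\le h\le M,\ h\ge1\},\qquad M\ge3,$$
which reaches the frontier.

## 3 Structure of the Minimax Reserve

### 3.1 One-parameter worst cases

For a posted reserve $r$, define
$$\ell(b)=\int_0^rk\big(A-b(1-x)\big)(bx-1)_+\,dx,\qquad
v(s)=\int_r^sp\big((h-d/s)x\big)\,dx.$$
The first is the loss from pricing too high when the hazard is zero and then $b$. The second is the gain of $s$ over $r$ when the hazard is constant up to $s$ and equals $h$ afterwards.

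**Theorem 3.1 (Single-peaked worst cases).** *For $\theta\in\mathcal D$ and $1/h<r<u$,*
$$L(r)=\max_{A\le b\le h}\ell(b),\qquad U(r)=\max_{r\le s\le u}v(s).\tag{3.1}$$
*Let $\mathcal O$ be the open set of such $(r,\theta)$ with $L(r)>0$. On $\mathcal O$, the function $\ell$ has exactly one stationary point $b^\circ$ in $(1/r,\,A/(1-r))$, and $v$ has exactly one stationary point $s^\circ$ in $(\max\{r,d/h\},\,(1+d)/h)$. The maxima in (3.1) are attained at*
$$b^*=\operatorname{median}\{A,b^\circ,h\},\qquad s^*=\min\{s^\circ,1\}.$$
*The functions $L,U$ on $\mathcal O$ and $r^\dagger$ on $\mathcal D$ have locally Lipschitz gradients.*

Thus $r^\dagger$ can be computed by nested bisection.

### 3.2 The plateau

The cap $h$ binds in the first problem when $b^\circ>h$, and in the second when $s^\circ<1$. The *plateau* is the set where it binds in neither:
$$\mathcal S=\{\theta\in\mathcal D:\ b^\circ\le h\text{ and }s^\circ\ge1\text{ at }r=r^\dagger\}.$$
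For $0<A<1$, let $\bar r(A)$ be the unique $r\in(0,1)$ with
$$\max_{b>0}\ell(b)=\int_r^1p(Ax)\,dx,\tag{3.2}$$
and let $\underline h(A)$ be the maximizing $b$. Neither quantity involves $h$.

**Theorem 3.2 (Dependence on the boundary hazard).**

*(a) A pair belongs to $\mathcal S$ if and only if*
$$0<A<1,\qquad h\ge\underline h(A),\qquad p(A)+(h-A)\int_{\bar r(A)}^1xp'(Ax)\,dx\ge0.\tag{3.3}$$
*On $\mathcal S$ we have $r^\dagger=\bar r(A)$.*

*(b) Every pair with $0<A\le(n-1)/(n+1)$ and $h\ge3$ is interior to $\mathcal S$.*

*(c) The set where $\partial_hr^\dagger=0$ is $\mathcal S\cup\mathcal N$, where $\mathcal N$ meets each line $h-A=\text{const}$ at most once and so has measure zero. On $\mathcal S\cup\mathcal N$ we have $\partial_Ar^\dagger<0$.*

With three bidders, (b) allows censored fractions up to $39\%$.

### 3.3 Second-order stability

Set $r^\dagger=1$ when $A=0$. Extend $r^\dagger$ to $\mathbb R^2$ by first projecting onto $\{0\le A\le h,\ h\ge1\}$. Let $\Psi=L-U$, and define
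$$\gamma(\theta)=(\Psi_A,\Psi_h)\big|_{r=r^\dagger},\qquad \sigma(\theta)=\big|\Psi_h\big|_{r=r^\dagger}\qquad(\theta\in\mathcal D).$$
On the frontier, set $\gamma=0$ and $\sigma=0$. Since $\nabla r^\dagger=-\gamma/\Psi_r$, the zeros of $\sigma$ in $\mathcal D$ are exactly the points of $\mathcal S\cup\mathcal N$.

**Theorem 3.3 (Second-order stability).** *There is $C=C(n,M)$ such that the following holds for every $\theta\in\Theta_M$. First, $|\gamma(\theta)|\le C\sqrt{\Delta(\theta)}$. Second, each body $H$ for $\theta$ has a number $\alpha_H\in[-1,1]$ with*
$$\mathrm{Reg}_H\big(r^\dagger(\theta+\eta)\big)\le\Delta(\theta)+\alpha_H\,\gamma(\theta)\cdot\eta+C|\eta|^2\qquad\text{for all }\eta\in\mathbb R^2.\tag{3.4}$$

The number $\alpha_H$ does not depend on $\eta$. So although $W$ has a corner at $r^\dagger$, estimation errors of opposite signs cancel to first order in the bound for any fixed body.

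### 3.4 Randomization

Let $\mathcal D_0$ be the set of $\theta\in\mathcal D$ for which $s^\circ>1$ or $b^\circ>h$ at $r^\dagger$. When $n=2$, we also require $A<\log2$. This set is open and contains every $\theta\in\mathcal D$ with $A\le(n-1)/(n+1)$.

**Proposition 3.4 (A least favorable pair).** *For $\theta\in\mathcal D_0$ there are bodies $H_1,H_2$ and constants $\nu,c>0$ such that*
$$\mathrm{Reg}_{H_1}(r)+\nu\,\mathrm{Reg}_{H_2}(r)\ge(1+\nu)\Delta+c(r-r^\dagger)^2\qquad(0\le r\le1).\tag{3.5}$$
*Here $\nu$ is continuous and $c$ is locally uniform in $\theta$. In particular, no random reserve has worst-case expected regret below $\Delta$.*

## 4 Learning from Finite Data

### 4.1 Estimating the boundary pair

Let $\tilde g(x)$ be the density of an observed bid at $1+x$. Fix $\beta,B>0$ and $x_0\in(0,1]$. The class $\mathcal G_\beta$ consists of the MHR distributions with $\theta(G)\in\Theta_M$ and
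$$|\tilde g(x)-P(x)|\le Bx^\beta\qquad(0\le x\le x_0)$$
for some polynomial $P$ of degree less than $\beta$, with $P(0)=h$ and coefficients bounded by $B$. The smoothness assumption of [MXZ26] gives $\beta=2$. Put
$$\epsilon_N=N^{-\beta/(2\beta+1)}.$$

Let $Q$ be a polynomial on $[0,1]$, extended by zero, with $\int Q=1$ and $\int x^jQ=0$ for integers $1\le j<\beta$. For $\beta=2$ one can take $Q(x)=4-6x$.

**Definition 4.1 (Plug-in rule with window $w$).** Let $Y_1,\dots,Y_m$ be the observed bids, and set
$$\hat A=-\log\frac{m+1}{N+1},\qquad
\hat h_w=\frac1{mw}\sum_{i=1}^mQ\Big(\frac{Y_i-1}w\Big),\qquad
\tilde h=\frac{\sqrt N}m\,\#\{i:Y_i\le1+N^{-1/2}\}.$$
If $m=0$, set $\hat h_w=\tilde h=0$. The rule posts
$$\hat r_w=r^\dagger\big(\hat A,\ \max\{\hat h_w,\ \tilde h-1/\log N\}\big).$$

The floor $\tilde h-1/\log N$ guards against underestimating $h$ when smoothness fails. Computing $r^\dagger$ only to accuracy $1/N$ adds $O(1/N)$ to regret and changes none of our rates.

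### 4.2 Regret of the plug-in rule

**Theorem 4.2 (Main upper bound).** *There is $C$, depending only on $n,M,\beta,B,x_0$ and $Q$, such that the following holds for every $G\in\mathcal G_\beta$.*

*(a) With $w=N^{-1/(2\beta+1)}$,*
$$\mathcal E_G(\hat r_w)\le C\Big(\sqrt{\Delta/N}+\sigma\,\epsilon_N+\epsilon_N^2\Big),\qquad\text{where }\sigma=\sigma(\theta(G))\le C\sqrt\Delta .$$

*(b) With $w=N^{-1/(\beta+1)}$,*
$$\bar{\mathcal E}_G(\hat r_w)\le CN^{-\beta/(\beta+1)}.$$

The windows differ because, by (3.4), $\mathcal E_G$ is governed by bias plus standard deviation, whereas $\bar{\mathcal E}_G$ is governed by bias plus variance.

### 4.3 Learning without smoothness

**Theorem 4.3 (Where MHR alone suffices).**

*(a) Let $\mathcal K$ be a compact subset of the interior of $\mathcal S$. Post $\bar r(\hat A)$ if $0<\hat A<1$, and $1$ otherwise. Uniformly over all MHR $G$ with $\theta(G)\in\mathcal K$, this rule has*
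$$\mathcal E_G\le CN^{-1/2},\qquad\bar{\mathcal E}_G\le CN^{-1}.$$

*(b) With any window, $\hat r_w$ satisfies the same bounds uniformly over all MHR $G$ with $\theta(G)\in\Theta_M$, $A\le(n-1)/(n+1)$ and $h\ge3$.*

*(c) Suppose $\theta\in\mathcal D$ is not interior to $\mathcal S$, and let $V\subset\mathcal D$ be a neighborhood of $\theta$. There is $c>0$ such that, for every $N$ and every possibly randomized rule, some MHR $G$ with $\theta(G)\in V$ has $\mathcal E_G\ge c$.*

### 4.4 Matching lower bounds

Let $\mathcal G_N(\theta)=\{G\in\mathcal G_\beta:|\theta(G)-\theta|\le\epsilon_N\}$, and define the local minimax risks
$$\mathcal R_N(\theta)=\inf_{\hat r}\sup_{G\in\mathcal G_N(\theta)}\mathcal E_G(\hat r),\qquad
\bar{\mathcal R}_N(\theta)=\inf_{\hat r}\sup_{G\in\mathcal G_N(\theta)}\bar{\mathcal E}_G(\hat r).$$
The rules may randomize and may depend on $\theta$. In this subsection we assume $B\ge B_0(\beta,M)$, a constant large enough for $\mathcal G_\beta$ to contain the distributions of Appendix B.2.

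**Theorem 4.4 (Local lower bounds).** *In (a) and (b), let $\theta$ be interior to $\Theta_M$. Each bound holds for all large $N$, with $c>0$ depending on $\theta$.*

*(a) $\mathcal R_N(\theta)\ge c\,\epsilon_N$ if $\theta\notin\mathcal S\cup\mathcal N$, and $\mathcal R_N(\theta)\ge cN^{-1/2}$ otherwise.*

*(b) Let $\theta\in\mathcal D_0$. Then $\bar{\mathcal R}_N(\theta)\ge cN^{-\beta/(\beta+1)}$ if $\theta\notin\mathcal S\cup\mathcal N$, and $\bar{\mathcal R}_N(\theta)\ge cN^{-1}$ otherwise.*

*(c) If $\theta=(A,A)$ with $1<A<M$ and $A\ne2$, then $\mathcal R_N(\theta)\ge c\,\epsilon_N^2$.*

Thus each of the three orders in Theorem 4.2(a) occurs when $\beta=2$.

**Corollary 4.5 (The rate at every nonidentifiable pair).** *Let $\beta\ge1/2$, and let $\theta$ be interior to $\Theta_M$. Then*
$$\mathcal R_N(\theta)\asymp\begin{cases}N^{-1/2},&\theta\in\mathcal S\cup\mathcal N,\\ N^{-\beta/(2\beta+1)},&\text{otherwise.}\end{cases}$$
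*The rule of Theorem 4.2(a) attains this rate without knowing $\theta$.*

Every pair in $\mathcal D$ is interior to $\Theta_M$ once $M$ is large.

## 5 Conclusion

The cost of estimating the boundary hazard depends on whether the hazard cap binds in the worst case. Inside the plateau it does not, and counting no-bids gives the optimal rate under MHR alone. Off the plateau, smoothness cannot be dropped and the nonparametric rate is optimal almost everywhere. Even there, the guarantee on expected revenue converges faster than the worst case evaluated after sampling.

Our constants depend on a positive lower bound for $A$, which the uniform statement in [MXZ26] does not need. The rule takes $\beta$ as given and uses a different window for each criterion. The lower bounds for $\bar{\mathcal E}_G$ cover only $\mathcal D_0$. Outside that set, we do not determine whether randomization lowers the benchmark $\Delta$.

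## Appendix A: Proofs of the Population Results

### A.1 Preliminaries

The function $k$ takes values in $[0,1]$, is Lipschitz on $\mathbb R$, and is smooth on $[0,\infty)$. Its primitive is $K(z)=(1-e^{-z_+})^n$. For $z>0$,
$$\frac{K(z)}{k(z)}=\frac{e^z-1}n,\qquad \kappa(z):=\frac{k'(z)}{k(z)}=\frac{n-1}{e^z-1}-1.$$
The function $\kappa$ strictly decreases and vanishes at $\log n$. Hence $k$ is log-concave and $k''\le k\kappa^2$. Put $q=-p'$. On $(0,1]$,
$$q=k\,[1-(1-z)\kappa],\qquad q'=2k'-(1-z)k''\ge k\kappa\,[2-(1-z)\kappa].\tag{A.1}$$

So $q$ changes sign once, from negative to positive, at the point $z_n<\min\{1,\log n\}$ where $\kappa(z_n)=1/(1-z_n)$. At $z=(n-1)/(n+1)$, the inequality $e^z-1<2z/(2-z)$ gives $\kappa(z)>(n+1)/2=1/(1-z)$. Therefore
$$z_n>(n-1)/(n+1).\tag{A.2}$$

Every body satisfies the first chain of inequalities below, and (2.1) then gives the second bound:
$$hx-d\le H(x)\le xH'(x)\le hx,\qquad |R_H'(x)|\le d+h\operatorname{dist}\big(x,[1/h,u]\big).\tag{A.3}$$
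Since $xH'(x)$ is nondecreasing, $R_H$ is unimodal. Thus
$$L(r)=\sup_H\int_0^r(R_H')_-,\qquad U(r)=\sup_H\int_r^1(R'_H)_+.$$
In particular, $L(1/h)=U(u)=0$, and both functions are $d$-Lipschitz on $[1/h,u]$.

### A.2 Proof of Theorem 3.1

*Step 1: the reduction.* Fix a body $H$, and let $b=(A-H(r))/(1-r)\in[A,h]$. By convexity, the body $(A-b(1-x))_+$ lies below $H$ on $[0,r]$ and agrees with it at $r$. By (2.2), switching to this body cannot reduce the gain of any $s<r$ over $r$. By (2.1), its largest such gain is $\ell(b)$. This proves the formula for $L$.

For $s>r$, put $a=H(s)/s\le A$. The line $ax$ lies above $H$ on $[r,s]$ and agrees with it at $s$. So (2.2) gives
$$R_H(s)-R_H(r)\le\int_r^sp(ax)\,dx.$$
This is nonpositive unless $0<ar<1$, which we now assume. Since $H(s)\ge hs-d$, we have $s\le\tau:=d/(h-a)\le1$. The gain is therefore at most $\int_r^{\min\{\tau,1/a\}}p(ax)\,dx$.

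If $a\tau=h\tau-d\le1$, then $\tau\le u$ and this integral is $v(\tau)$. Otherwise $u=(1+d)/h<\tau$ and $a>h-d/u=1/u$, so the integral is
$$\frac1a\int_{ar}^1p\le u\int_{r/u}^1p=v(u).$$
Conversely, $v(s)$ is the gain of $s$ over $r$ under the body $\max\{(h-d/s)_+x,\ hx-d\}$. This proves (3.1). It follows that $L$ is jointly continuous, so $\mathcal O$ is open.

*Step 2: $\ell$ has one peak.* Write $t=1-r$, $\mu=br-1$ and $Z=A-bt$. Then $\ell(b)>0$ exactly when $\mu,Z>0$, that is, for $b\in(1/r,A/t)$. On this interval,
$$\ell(b)=\int_{Z-\mu}^Zk(z)\Big(1-\frac{1+A-z}b\Big)dz.$$
The integrand vanishes at the lower limit. Differentiating gives
$$\ell_r=\mu k(Z),\qquad \ell_A=\frac1b\Big[\mu k(Z)-\int_{Z-\mu}^Zk\Big],\qquad
\ell_b=\frac1{b^2}\int_{Z-\mu}^Zk(z)(1+A-z)\,dz-\frac{t\mu k(Z)}b.\tag{A.4}$$
These expressions are $C^1$ in $(b,r,A)$. Rewrite the last as
$$\ell_b=\frac{t\,k(Z)}b\int_0^\mu(f(x)-1)\,dx,\qquad f(x)=\frac{k(Z-x)}{k(Z)}\Big(1+\frac{1+x}{bt}\Big).\tag{A.5}$$

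The function $f$ is log-concave on $[0,\infty)$, and $f(0)>1$. If $f(\mu)\ge1$, the integral in (A.5) is therefore positive. So $f(\mu)<1$ at every stationary point.

For fixed $x$, the value $f(x)$ is nonincreasing in $b$, because $Z$ decreases with $b$ and $k$ is log-concave. At a stationary point, the $b$-derivative of the integral is thus at most $r(f(\mu)-1)<0$. Hence $\ell_{bb}<0$ at every stationary point. As $\ell$ vanishes at both ends of the interval, there is exactly one such point $b^\circ$, and $\ell_b$ has the sign of $b^\circ-b$.

*Step 3: $v$ has one peak.* Let $s_0=\max\{r,d/h\}$. Then $v=0$ on $[r,s_0]$, and $v$ is positive and smooth on $(s_0,(1+d)/h]$. On the latter interval put
$$a=h-d/s,\quad z=as=hs-d\in(0,1],\quad y=ar,\quad \omega=r/s=y/z,\quad D=hs=d+z.$$
Differentiation gives
$$v_s=p(z)+\frac d{s^2}\int_r^sxp'(ax)\,dx=p(z)-\frac d{z^2}\int_y^z\zeta q(\zeta)\,d\zeta.\tag{A.6}$$
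At $z=1$, integration by parts yields $v_s=-d\,[yp(y)+\int_y^1p]<0$. So $v$ has an interior maximum.

Consider any stationary point. There $p(z)>0$, so (A.6) forces $z_n<z<1$. Differentiate (A.6), using $z_s=h$ and $y_s=rd/s^2$, and substitute $v_s=0$. The result is
$$zs\,v_{ss}=2Dp(z)-D^2q(z)+d^2\omega^2q(y).\tag{A.7}$$

Suppose first that $\kappa(z)\ge0$. By (A.1), $q$ is nondecreasing on $[z_n,z]$, so $q(\zeta)\le q(z)$ for all $\zeta\in(0,z]$. Stationarity then gives $2p(z)\le d(1-\omega^2)q(z)$. Since $d\le D$,
$$zs\,v_{ss}\le q(z)\big[Dd(1-\omega^2)-D^2+d^2\omega^2\big]\le-zDq(z).$$
Thus $v_{ss}\le-hq(z)$. Moreover, $(1+d)q(z)\ge p(z)+q(z)\ge\min_{[z_n,1]}(p+q)>0$.

Suppose instead that $\kappa(z)<0$. Since $z<1<\log3$, this means $n=2$ and $z>\log2$. On $[\log2,1]$ we have $-\frac12<\kappa\le0$, so (A.1) gives $q\ge k$ and $q'\ge-\frac54k$. Hence $\zeta^2q(\zeta)$ increases there. It also increases on $[z_2,\log 2]$ and is nonpositive before $z_2$. Therefore $\omega^2q(y)\le q(z)$. Using $D^2-d^2\ge zD$,
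$$zs\,v_{ss}\le D\big(2p(z)-zq(z)\big)\le Dk(z)(2-3z)\le-Dk(1)(3\log2-2)<0.$$

In both cases
$$v_{ss}\le-\frac{c_n}{1+d}\quad\text{at every stationary point},\tag{A.8}$$
with $c_n>0$ depending only on $n$. So the stationary point $s^\circ$ is unique, and $v_s$ has the sign of $s^\circ-s$. Steps 2 and 3 give the formulas for $b^*$ and $s^*$.

*Step 4: derivatives.* By the implicit function theorem, $b^\circ$ and $s^\circ$ are $C^1$ on $\mathcal O$. So $b^*$ and $s^*$ are locally Lipschitz. Where a maximizer is stationary, its movement changes the value only to second order. Elsewhere it coincides locally with one endpoint of its range.

Evaluate at $b^*$ and $s^*$, and put $I=\int_r^{s^*}xp'(ax)\,dx$. We obtain
$$\begin{aligned}
L_r&=\mu k(Z)>0,& L_A&=\ell_A-(\ell_b)_-,& L_h&=(\ell_b)_+,\\
U_r&=-p(y)<0,& U_A&=I/s^*,& U_h&=(1-1/s^*)\,I.
\end{aligned}\tag{A.9}$$
All six expressions are locally Lipschitz. Since $\Psi_r>0$, the implicit function theorem gives $\nabla r^\dagger=-\gamma/\Psi_r$, which is locally Lipschitz as well. ∎

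### A.3 Proof of Theorem 3.2

*(a)* The left side of (3.2) is continuous and nondecreasing in $r\in(0,1)$, and it is positive exactly when $r>1/(1+A)$. The right side strictly decreases to zero. So $\bar r(A)$ is well defined, and $\underline h(A)=b^\circ>1/\bar r(A)>1$. Both are continuous in $A$ by the implicit function theorem.

If $\theta\in\mathcal S$, then $1\le s^\circ<(1+d)/h$, so $A<1<b^\circ$. Hence $b^*=b^\circ$ and $s^*=1$, and the equation $L=U$ is (3.2). Thus $r^\dagger=\bar r(A)$. By (A.6), the conditions $b^\circ\le h$ and $v_s(1)\ge0$ are the last two in (3.3).

Conversely, (3.3) implies $(\bar r(A),\theta)\in\mathcal O$, with $b^*=b^\circ$ and $s^\circ\ge1$. So $L=U$ at $\bar r(A)$. This reserve is therefore $r^\dagger$, and $\theta\in\mathcal S$.

*(b)* Let $A\le z_n$. Then $p'\ge0$ on $(0,A]$, so $v_s(1)\ge p(A)>0$ for every $r$ and $h$. In particular, the last condition of (3.3) holds. By (A.2) and continuity, it remains to prove $\underline h(A)<3$.

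Take $r=\bar r(A)$ and $t=1-r$. The function $k=p/(1-z)$ increases on $[0,A]$, so $K$ is convex on $(-\infty,A]$. Testing (3.2) with $b=2$ gives
$$t(1-A)k(A)\ge\int_r^1p(Ax)\,dx\ge\ell(2)\ge\frac{1-A}2K(A-2t)\ge\frac{1-A}2\big(K(A)-2tk(A)\big).$$
Hence $K(A)/k(A)\le4t$.

Now let $b=\underline h(A)$ and $x=bt\in(0,A)$. Then $Z=A-x\le1-x$ and $\mu=b-1-x$. The equation $\ell_b=0$, integration by parts and convexity of $K$ give
$$bt\mu\,k(Z)\le\int_0^Zk(z)(1+A-z)\,dz=(1+x)K(Z)+\int_0^ZK\le\frac{3+x}2K(Z).$$
The ratio $K/k=(e^z-1)/n$ is convex and tends to $0$ at $0$. Thus $K(Z)/k(Z)\le4tZ/A\le4t(1-x)$, and
$$b(b-1-x)\le2(3+x)(1-x)<3(2-x).$$
The left side is at least $3(2-x)$ when $b\ge3$. So $b<3$.

*(c)* We have $\partial_hr^\dagger=0$ exactly when $L_h=U_h$. By (A.9), $L_h\ge0$, with strict inequality exactly when $b^\circ>h$. If $s^\circ<1$, then (A.6) gives $I<0$ and so $U_h>0$. Otherwise $U_h=0$. The zero set is therefore $\mathcal S\cup\mathcal N$, where $\mathcal N=\{L_h=U_h>0\}$.

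The set $\mathcal N$ lies in the open set where $b^\circ>h$ and $s^\circ<1$. There, with $\xi=hr^\dagger$, the equation $hL=hU$ reads
$$\int_1^\xi k(x-d)(x-1)\,dx=\max_{\xi\le D\le1+d}\int_\xi^Dp\big((1-d/D)x\big)\,dx.$$
On $[1,1+d]$, the left side is nondecreasing in $\xi$ and the right side is strictly decreasing. So $\xi$ is a function of $d$ alone, and $r^\dagger=\xi(d)/h$ on this open set.

Consequently, $\partial_hr^\dagger=0$ means $h\xi'(d)=\xi(d)$. For each $d$ this holds for at most one $h$. At such a point, $\partial_Ar^\dagger=-\xi'(d)/h=-\xi(d)/h^2<0$.

Finally, let $\theta\in\mathcal S$ and $r=r^\dagger$. Since $\ell_b=0$, (A.5) gives $\int_{Z-\mu}^Zk<\mu k(Z)$. So $L_A=\ell_A>0$. Also $A-b^*(1-x)\le Ar$ for $x\le r$, so
$$L_A=\int_0^rk'\big(A-b^*(1-x)\big)(b^*x-1)_+\,dx\ge\kappa(Ar)\Delta.$$
On the other hand, $p'<\kappa p$ gives
$$U_A=\int_r^1xp'(Ax)\,dx<\kappa(Ar)_+\,\Delta.$$
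Hence $L_A>U_A$, which means $\partial_Ar^\dagger<0$. ∎

### A.4 Uniform estimates and proof of Theorem 3.3

In this subsection constants depend only on $n$ and $M$. For $\theta\in\mathcal D$, let
$$T_\theta=\{r:|r-r^\dagger|\le\Delta/(2d)\}.$$
By the last sentence of Appendix A.1, $T_\theta\subset(1/h,u)$ and $L\ge\Delta/2$ on $T_\theta$. So $T_\theta\times\{\theta\}\subset\mathcal O$.

**Lemma A.1.** *Let $\theta\in\Theta_M\cap\mathcal D$.*

*(i) Each point of $T_\theta\times\{\theta\}$ has a neighborhood on which $\nabla L$ and $\nabla U$ are $C$-Lipschitz.*

*(ii) $\Delta\ge c\rho^2$ and $|\gamma|\le C\rho$. At $r^\dagger$ we have $cd\le\Psi_r\le2d$.*

*(iii) $|\nabla r^\dagger|\le C\rho/d$, and $\nabla r^\dagger$ is $(C/d)$-Lipschitz near $\theta$.*

*Proof.* Fix a small $\rho_0\le1/(2M)$. The points $(r,\theta)$ with $r\in T_\theta$, $\theta\in\Theta_M$ and $\rho\ge\rho_0$ form a compact subset of $\mathcal O$. For them, (i) and (ii) follow from Theorem 3.1.

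Assume now that $\rho<\rho_0$. By (A.3), on $[1/h,u]$ every body satisfies
$$M\ge H\ge1-d=\min\{A,1\}-\rho\ge\frac1{2M},\qquad\text{so}\qquad k(H)\ge c.\tag{A.10}$$

(i) At $b=h$ we have $\mu\le\rho$, $Z-\mu=1-d$ and $bt\le M$. The function $\kappa$ is bounded on $[1/(2M),M]$. So $f\ge e^{-C\rho}(1+1/M)$ on $[0,\mu]$, which exceeds $1$ if $\rho_0$ is small. By (A.5), $b^\circ>h$, and $b^*=h$ locally.

The second derivatives of $\ell$ and $v$ in all variables are bounded by $C$ at the points concerned, because $1\le b\le M$ and $1/M\le r\le s\le2$. With (A.8), implicit differentiation gives $|\nabla s^\circ|\le C$. Now (A.9) gives (i).

(ii) By (A.10),
$$L(r)\ge\ell(h)\ge c(r-1/h)^2,\qquad U(r)\ge v(u)\ge c(u-r)^2.$$
The second bound uses $1-ax\ge u-x$, which holds because $au\le1$. Since $u-1/h=\rho/h$, we get $\Delta\ge c\rho^2$. Next, $\mu\le\rho$ and $s^*-r\le\rho$, so (A.4) and (A.9) give $|\gamma|\le C\rho$.

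The Lipschitz bounds on $L$ and $U$ give $\Psi_r\le2d$. For the lower bound, (A.9) and (A.10) give $\Psi_r\ge p(y)\ge c(1-y)$. We have $1-y\ge(1-A)_+$, since $y\le\min\{A,1\}$. Also $c\rho^2\le\Delta=v(s^*)\le\rho(1-y)$, so $1-y\ge c\rho$. As $d=\rho+(1-A)_+$, it follows that $1-y\ge cd$.

(iii) For every $\rho>0$, the first bound follows from (ii) and $\nabla r^\dagger=-\gamma/\Psi_r$. It implies $|\nabla r^\dagger|\le C$. By (i), $\gamma$ and $\Psi_r(r^\dagger(\theta),\theta)$ are then locally $C$-Lipschitz in $\theta$. Their quotient has local Lipschitz constant at most $C/d+C\rho/d^2\le C/d$. ∎

*Proof of Theorem 3.3.* The bound $|\gamma|\le C\sqrt\Delta$ follows from Lemma A.1(ii). By (2.2), every regret is at most $1$. So (3.4) holds for any $\alpha_H\in[-1,1]$ when $|\eta|>1/(2M)$, and it is trivial when $\eta=0$. Assume $0<|\eta|\le1/(2M)$, and use Lemma A.1 on $\Theta_{2M}$. Put $\delta=r^\dagger(\theta+\eta)-r^\dagger(\theta)$, and let $c_0$ be a small constant.

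*Small errors: $|\eta|\le c_0\rho$.* Along the segment from $\theta$ to $\theta+\eta$, both $\rho$ and $d$ change by a factor of at most $2$. For small $c_0$, Lemma A.1 gives
$$|\delta|\le\frac{C\rho|\eta|}d\le\frac\Delta{2d},\qquad \Big|\delta+\frac{\gamma\cdot\eta}{\Psi_r}\Big|\le\frac{C|\eta|^2}d.\tag{A.11}$$
Thus $r^\dagger+\delta\in T_\theta$ and $|\delta|\le C|\eta|$. Fix an optimal reserve $s_H$ of $H$. There are three cases, and which one occurs does not depend on $\eta$.

- If $s_H$ lies to the left of $T_\theta$, then $\mathrm{Reg}_H\le L$ on $T_\theta$. Lemma A.1(i) gives $L(r^\dagger+\delta)\le\Delta+L_r\delta+C\delta^2$. Since $L_r\le d$, (A.11) yields (3.4) with $\alpha_H=-L_r/\Psi_r$.
- If $s_H$ lies to the right of $T_\theta$, the same argument with $U$ gives $\alpha_H=-U_r/\Psi_r$.
- If $s_H\in T_\theta$, then $\mathrm{Reg}_H\le\Delta$ on $T_\theta$, because $T_\theta$ has length $\Delta/d$ and $|R_H'|\le d$ there. Take $\alpha_H=0$.

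In each case $|\alpha_H|\le1$. On the frontier, take $\alpha_H=0$.

*Large errors: $|\eta|>c_0\rho$.* The projection of $\theta+\eta$ lies in $\Theta_{2M}$, within distance $|\eta|$ of $\theta$. Let $\rho',d'$ be the values of $\rho,d$ at a point of $\mathcal D$ on the segment from $\theta$ to this projection. Then $\rho'\le\min\{d',\rho+2|\eta|\}$ and $d'\ge d-2|\eta|$. Treating $d\ge4|\eta|$ and $d<4|\eta|$ separately gives
$$\frac{\rho'}{d'}\le C\,\frac{\rho+|\eta|}{d+|\eta|}.$$
Integrating Lemma A.1(iii) along the segment, we obtain
$$|\delta|\le C|\eta|\,\frac{\rho+|\eta|}{d+|\eta|}\le C|\eta|.$$
If the segment touches the frontier, shift it slightly in the direction of larger $h$ and pass to the limit. This is valid because $1/h\le r^\dagger\le(1+\rho)/h$ makes $r^\dagger$ continuous at the frontier.

By (A.3),
$$\mathrm{Reg}_H(r^\dagger+\delta)\le\Delta+|\delta|(d+M|\delta|)\le\Delta+C|\eta|(\rho+|\eta|)\le\Delta+C|\eta|^2.$$
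Also $|\gamma\cdot\eta|\le C\rho|\eta|\le C|\eta|^2$. So (3.4) holds with the $\alpha_H$ already chosen. ∎

### A.5 Proof of Proposition 3.4

The proof of Theorem 3.2(b) shows that $s^\circ>1$ when $A\le z_n$. Since $z_2<\log2$, all such pairs of $\mathcal D$ lie in $\mathcal D_0$.

Let $\theta\in\mathcal D_0$. At $r^\dagger$ put $b=b^*$, $s=s^*$ and $a=h-d/s$, and define
$$H_1(x)=\big(A-b(1-x)\big)_+,\qquad H_2(x)=\max\{ax,\ hx-d\}.$$
Both bodies have regret $\Delta$ at $r^\dagger$. Their regrets are smooth near $r^\dagger$, with slopes $L_r>0$ and $U_r<0$ at that point.

The definition of $\mathcal D_0$ gives $s=1$ or $b=h$. In either case $H_1(x)\le ax<1$ on $(0,s]$. We also have $b\ge A\ge a$, and $\kappa(ax)>0$ because $n\ge3$ or $A<\log2$.

Let $\varrho(x)=k(H_1(x))(bx-1)/p(ax)$ on $(0,s)$. It is positive exactly on an interval that contains $r^\dagger$ and ends at $s$. On that interval,
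$$(\log\varrho)'=b\kappa(H_1)-a\kappa(ax)+\frac b{bx-1}+\frac a{1-ax}\ge\frac b{bx-1}\ge1.$$
Put $\nu=\varrho(r^\dagger)$. Then $\varrho(x)-\nu$ has the sign of $x-r^\dagger$, and its absolute value is at least $\nu|x-r^\dagger|/2$.

The function $J=\mathrm{Reg}_{H_1}+\nu\,\mathrm{Reg}_{H_2}$ has derivative $p(ax)(\varrho(x)-\nu)$ on $(0,s)$. If $s<1$, both bodies equal $hx-d$ on $(s,1)$, and $J'>0$ there. So $J$ decreases before $r^\dagger$ and increases after it. Moreover, $|J'(x)|\ge c|x-r^\dagger|$ near $r^\dagger$, locally uniformly in $\theta$. This gives (3.5). Taking expectations in (3.5) proves the claim about random reserves. ∎

## Appendix B: Proofs of the Learning Results

### B.1 Upper bounds

Let $\mathcal B=\{m\ge Ne^{-A}/2\}$. By the Chernoff bound, $\mathbb P(\mathcal B^c)\le e^{-cN}$ on $\Theta_M$.

As an estimate of $e^{-A}$, the ratio $(m+1)/(N+1)$ has bias and mean squared error $O(1/N)$. Expand the logarithm to second order on $\mathcal B$, and use $0\le\hat A\le\log(N+1)$ on $\mathcal B^c$. Without any smoothness assumption, this gives
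$$|\mathbb E\hat A-A|+\mathbb E(\hat A-A)^2\le C/N.\tag{B.1}$$

*Proof of Theorem 4.2.* Regret is at most $1$, so we may assume that $N$ is large. Given $m\ge1$, the variables $Y_i-1$ are independent with density $\tilde g$. By the moment conditions on $Q$, the conditional bias of $\hat h_w$ is
$$\int_0^1Q(x)\,[\tilde g(wx)-P(wx)]\,dx=O(w^\beta).$$
Since $\tilde g$ is bounded on $[0,x_0]$, the conditional variance is at most $C/(mw)$. Averaging over $m$,
$$|\mathbb E\hat h_w-h|\le Cw^\beta,\qquad \mathbb E(\hat h_w-h)^2\le C\Big(w^{2\beta}+\frac1{Nw}\Big).\tag{B.2}$$

The conditional bias of $\tilde h$ is $O(N^{-\min\{\beta,1\}/2})$. Apply Bernstein's inequality conditionally on $m$, on the event $\mathcal B$. Both $\hat h_w$ and $\tilde h$ then lie within $1/(2\log N)$ of $h$, except with probability at most
$$e^{-cN}+2e^{-cNw/\log^2N}+2e^{-c\sqrt N/\log^2N}=O(1/N).$$
Outside this exceptional event, $\hat r_w=r^\dagger(\theta+\eta)$ with $\eta=(\hat A-A,\hat h_w-h)$. Replacing $\hat r_w$ by $r^\dagger(\theta+\eta)$ therefore changes either criterion by $O(1/N)$.

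For (a), take the supremum over $H$ in (3.4), and then the expectation:
$$\mathcal E_G\le|\gamma|\,\mathbb E|\hat A-A|+\sigma\,\mathbb E|\hat h_w-h|+C\,\mathbb E|\eta|^2+C/N.$$
Now apply (B.1), (B.2) and $\sigma\le|\gamma|\le C\sqrt\Delta$.

For (b), take the expectation first. Since $\alpha_H$ is not random,
$$\bar{\mathcal E}_G\le|\gamma\cdot\mathbb E\eta|+C\,\mathbb E|\eta|^2+C/N\le C\Big(w^\beta+\frac1{Nw}\Big).$$
With $w=N^{-1/(\beta+1)}$, both terms equal $N^{-\beta/(\beta+1)}$. ∎

*Proof of Theorem 4.3(a) and (b).* In (a), choose $M$ with $\mathcal K\subset\Theta_M$. Apply (3.4) with $\eta=(\hat A-A,0)$, and use (B.1). This shows that the reserve $r^\dagger(\hat A,h)$, which uses the true $h$, satisfies both bounds. It suffices to show that each rule posts this reserve with probability $1-O(1/N)$.

In (a), compactness gives $\delta>0$ such that $(\hat A,h)\in\mathcal S$ whenever $|\hat A-A|\le\delta$. In that case $\bar r(\hat A)=r^\dagger(\hat A,h)$. By (B.1), the complementary event has probability $O(1/N)$.

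In (b), the proof of Theorem 3.2(b) and continuity of $\underline h$ give a uniform $\delta>0$ such that $(A',h')\in\mathcal S$ whenever $|A'-A|\le\delta$ and $h'\ge3-\delta$. By MHR, an observed bid lies in $[1,1+N^{-1/2}]$ with probability at least $1-e^{-3/\sqrt N}$. For large $N$, the Chernoff bound gives $\tilde h-1/\log N\ge3-\delta$ except with probability $O(e^{-c\sqrt N})$. If also $|\hat A-A|\le\delta$, then $\hat r_w=\bar r(\hat A)=r^\dagger(\hat A,h)$. ∎

### B.2 Lower bounds

**The distributions.** Given $(A,h)\in\mathcal D\cap\Theta_M$, let $G_0$ have hazard $A$ on $[0,1)$ and $h$ on $[1,\infty)$. We use two alternatives $G_1$. In each case, $\chi^2$ denotes the chi-squared divergence of the law of $N$ records under $G_1$ from their law under $G_0$.

*Hazard perturbation.* Fix a smooth nonincreasing function $\phi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<\delta\le\min\{\rho,1/2\}$ and $0<w\le1$, change the hazard at $1+x$ to $h-\delta\phi(x/w)$. Then $G_1$ is MHR with boundary pair $(A,h-\delta)$.

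Its bid density equals $(h-\delta)e^{-(h-\delta)x}$ on $[0,w/2]$, and it differs from that function by $O(\delta)$ on $[w/2,1]$. If $\delta\le w^\beta$, the difference is $O(x^\beta)$. So $G_0,G_1\in\mathcal G_\beta$ for $B\ge B_0(\beta,M)$.

The likelihood ratio of one record is $1$ for a no-bid, $1+O(\delta)$ on $[1,1+w]$, and $1+O(\delta w)$ beyond. Hence
$$\chi^2\le\exp(CN\delta^2w)-1.\tag{B.3}$$

*Count perturbation.* For small $\delta>0$, change the hazard on $[0,1)$ to $A-\delta$. The boundary pair becomes $(A-\delta,h)$, and only the no-bid probability changes. Hence
$$\chi^2\le\exp(CN\delta^2)-1.\tag{B.4}$$

**The two-point bound.** Write $W_i,\Delta_i,r_i$ for $W,\Delta,r^\dagger$ under $G_i$. If $\chi^2\le1$, the total variation distance is at most $1/2$. Integrating against the minimum of the two laws shows that every rule, randomized or not, has
$$\max_i\mathcal E_{G_i}\ge\frac14\inf_r\sum_{i=0,1}\big(W_i(r)-\Delta_i\big).\tag{B.5}$$
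By (A.9) and the monotonicity of $L$ and $U$, we have $W(r)-\Delta\ge c|r-r^\dagger|$ on $[0,1]$, uniformly on compact subsets of $\mathcal D$. On such subsets, (B.5) gives
$$\max_i\mathcal E_{G_i}\ge c|r_1-r_0|.\tag{B.6}$$

*Proof of Theorem 4.4(a).* If $\theta\notin\mathcal S\cup\mathcal N$, use the hazard perturbation with $w=N^{-1/(2\beta+1)}$ and $\delta=c_1\epsilon_N$. Otherwise use the count perturbation with $\delta=c_1N^{-1/2}$. For small $c_1$, both distributions lie in $\mathcal G_N(\theta)$ and $\chi^2\le1$. Theorem 3.2(c) gives $|r_1-r_0|\ge c\delta$ for large $N$. Apply (B.6). ∎

*Proof of Theorem 4.4(b).* If $\theta\notin\mathcal S\cup\mathcal N$, use the hazard perturbation with $w=N^{-1/(\beta+1)}$ and $\delta=w^\beta$. Otherwise use the count perturbation with $\delta=1/N$. For large $N$, both distributions lie in $\mathcal G_N(\theta)$ and both boundary pairs lie in $\mathcal D_0$. Moreover, $|r_1-r_0|\ge c\delta$, and $\chi^2\le C\delta$ by (B.3) or (B.4).

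Fix a rule, and let $\varepsilon=\max_i\bar{\mathcal E}_{G_i}(\hat r)$. Taking expectations in (3.5) shows that $\varepsilon\ge0$ and
$$\mathbb E_i(\hat r-r_i)^2\le C\varepsilon.$$
The regrets of the two bodies in Appendix A.5 are nonnegative, and they are smooth on a neighborhood of $r_i$ of locally uniform size. So for all $r\in[0,1]$,
$$\begin{aligned}\mathrm{Reg}_{H_1}(r)&\ge\Delta_i+L_r(r-r_i)-C(r-r_i)^2,\\ \mathrm{Reg}_{H_2}(r)&\ge\Delta_i+U_r(r-r_i)-C(r-r_i)^2.\end{aligned}$$
Here $L_r\ge c$ and $U_r\le-c$. Taking expectations gives $|\mathbb E_i\hat r-r_i|\le C\varepsilon$.

By the Cauchy–Schwarz inequality, $|\mathbb E_1\hat r-\mathbb E_0\hat r|\le\sqrt{\chi^2\operatorname{Var}_0\hat r}$. Therefore
$$c\delta\le|r_1-r_0|\le C\varepsilon+C\sqrt{\delta\varepsilon},$$
which forces $\varepsilon\ge c\delta$. ∎

*Proof of Theorem 4.4(c).* Let $\delta=c_1\epsilon_N$, $w=N^{-1/(2\beta+1)}$ and $h=A+\delta$. Apply the hazard perturbation at $(A,h)$, so that $G_1$ has boundary pair $(A,A)$. For small $c_1$ we have $\chi^2\le1$. Write a reserve as $r=(1+\delta x)/h$.

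Under $G_0$ we have $d=\rho=\delta$, and (A.3) gives $|H-1|\le\delta$ on $[1/h,u]$ for every body. Bound $L$ and $U$ above using (2.1) and (A.3), and below by $\ell(h)$ and $v(u)$. With $c_A=k(1)/(2A)$, this yields
$$L(r)=(c_A+o(1))\,\delta^2x^2,\qquad U(r)=(c_A+o(1))\,\delta^2(1-x)^2,$$
uniformly in $x\in[0,1]$. Hence $\Delta_0=(c_A/4+o(1))\delta^2$.

Put $x_1=\frac12|1/A-1/2|\in(0,1/4)$. If $|x-1/2|\ge x_1$, the monotonicity of $L$ and $U$ gives $W_0(r)-\Delta_0\ge c\delta^2$. Otherwise $|x-1/A|\ge x_1$, which means $|r-1/A|\ge x_1\delta/h$. Under $G_1$ the only body is linear, so the revenue derivative at $r$ is $p(Ar)$. This has a simple zero at $1/A$, and hence $W_1(r)\ge c\delta^2$, while $\Delta_1=0$. Apply (B.5). ∎

*Proof of Theorem 4.3(c).* The set $\mathcal S$ is closed in $\mathcal D$, and $\mathcal N$ has measure zero. So the interior of $V$ contains a pair outside $\mathcal S\cup\mathcal N$, where $\partial_hr^\dagger\ne0$. Apply the hazard perturbation at that pair, with $M$ large enough to include it.

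Fix $\delta$, independently of $N$, so that the perturbed pair lies in $V$ and $r_1\ne r_0$. Take $w=c_1/N$ with $c_1$ small. Both distributions are MHR, and $\chi^2\le1$ by (B.3). Then (B.6) gives a positive lower bound that does not depend on $N$. ∎

*Proof of Corollary 4.5.* The lower bounds are Theorem 4.4(a). Theorem 4.2(a) gives $O(\epsilon_N)$ in all cases. If $\theta\in\mathcal S\cup\mathcal N$, then $\sigma(\theta)=0$. Since $\sigma$ is locally Lipschitz, $\sigma\le C\epsilon_N$ on $\mathcal G_N(\theta)$. The upper bound becomes $C(N^{-1/2}+\epsilon_N^2)$, and $\epsilon_N^2\le N^{-1/2}$ for $\beta\ge1/2$. ∎
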